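# Sharp regret rates for non-additive long-term constraints with random residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the 1-lookahead problem with a non-additive long-term penalty introduced by Jenatton, Huang, Csiba and Archambeau (2016). We focus on the case where the constraint residuals of the offline optimum fluctuate like white noise of total variance $s^2$ and the instance is otherwise arbitrary. There, their guarantee does not vanish for Lipschitz penalties and is $\tilde O(T^{-1/2})$ for smooth ones. We determine the minimax regret. With two or more constraints, it is asymptotic to $Rs\log T/(\pi\sqrt T)$ for the penalty $R\|\cdot\|_2$, and of order $Ls^2\log^2T/T$ for the $L$-smooth Huber penalty. The logarithms remain necessary for instances whose optimal residuals are exactly i.i.d. Gaussian. Against comparators that need not be optimal, the Huber rate becomes $Ls^2\log^3T/(12\pi^2T)$. The lower bounds come from a martingale that anticipates white noise, and the upper bounds from a dual update with heavy-tailed memory.

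## 1 Introduction

In an online problem with long-term constraints, a player acts over $T$ rounds. Each action earns a reward and leaves a residual, such as the amounts by which $m$ advertising campaigns overspend. Only the average residual is penalized, so the rounds are coupled. Even a player who sees each round before acting can therefore fall behind the best sequence of actions in hindsight.

Jenatton et al. (2016) bound this dynamic regret in terms of $M_e$, the largest deviation of the cumulative *optimal* residual from a straight line. To illustrate the size of $M_e$, their Lemma 4 takes the optimal residuals to be sub-Gaussian, which gives $\mathbb E M_e=O(\sqrt{T\log T})$. The resulting regret bound is $O(\log^{3/2}T/\sqrt T)$ for smooth penalties. For Lipschitz penalties it does not vanish, although retuning their step size gives $\tilde O(T^{-1/4})$. We ask how far these rates can be improved.

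Results for stochastic inputs do not answer this question. When the entire input is i.i.d., the regret is $O(T^{-1/2})$ (Agrawal and Devanur, 2015; Balseiro et al., 2021), and $O(\log T/T)$ under growth conditions (Ma et al., 2022). These proofs use the independence of the current round from the current dual variable. Here only the optimal residuals are assumed random, and the data of one round may depend on the optimal residuals of later rounds.

Results for adversarial inputs do not answer it either. Liang and Modiano (2018), Si Salem et al. (2022) and Braverman et al. (2025) restrict the fluctuations of the benchmark in related models. The bound of Braverman et al. (2025) involves the square root of the summed deviations, which again gives $T^{-1/4}$ for a random walk. Braverman et al. (2026) obtain a bound linear in the largest deviation, but only against a given finite class of experts.

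**Contributions.** We prove matching upper and lower bounds. In two of the three cases the leading constants also match.

| Penalty | Comparator | Jenatton et al. (2016) | Minimax regret, $m\ge2$ |
|---|---|---|---|
| Euclidean norm | optimal or arbitrary | $\tilde O(T^{-1/4})$, retuned | $\sim \dfrac{Rs\log T}{\pi\sqrt T}$ |
| Huber | optimal | $\tilde O(T^{-1/2})$ | $\Theta\Big(\dfrac{Ls^2\log^2T}{T}\Big)$ |
| Huber | arbitrary | $\tilde O(T^{-1/2})$ | $\sim\dfrac{Ls^2\log^3T}{12\pi^2T}$ |

The factor $\frac1\pi\log T$ is known from triangular truncation (Kwapień and Pełczyński, 1970; Mathias, 1993) and private counting (Henzinger et al., 2023). We show that it is also the price of acting online in this problem. The main difficulty is to force this price while the white-noise sequence is an exact offline optimum.

## 2 Problem statement

At round $t$ the player observes $(f_t,\mathcal X_t,A_t,b_t)$ and then chooses $\hat x_t\in\mathcal X_t$. With $e_t(x)=A_tx-b_t\in\mathbb R^m$, the objective is
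$$
\mathcal P(x_1,\dots,x_T)=\frac1T\sum_{t=1}^Tf_t(x_t)-\mathcal E\Big(\frac1T\sum_{t=1}^Te_t(x_t)\Big).
$$
Vector norms are Euclidean. As in Jenatton et al. (2016), we assume:

**(A1)** The penalty $\mathcal E$ is convex and $R$-Lipschitz.

**(A2)** Each $\mathcal X_t$ is compact and convex, and $f_t$ is closed, concave and finite on it.

We call $\mathcal E$ *$L$-smooth* if its gradient is $L$-Lipschitz. The lower bounds use two penalties from their Table 1: the norm $R\|z\|$ and the Huber function
$$
\mathcal H_{R,L}(z)=\max_{\|\lambda\|\le R}\Big\{\lambda^\top z-\frac{\|\lambda\|^2}{2L}\Big\}.
$$
The latter is $L$-smooth and equals $L\|z\|^2/2$ for $\|z\|\le R/L$.

The instance is random, drawn before play and independently of the player's coins. A *comparator* is a random feasible sequence $x^\star$. We write $e_t^\star=e_t(x_t^\star)$, use a bar for time averages, and put $\xi_t=e_t^\star-\bar e^\star$. Our only stochastic assumption is:

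**(A3)** For every deterministic $a\in\mathbb R^T$, $\ \mathbb E\|\sum_ta_t\xi_t\|^2\le s^2\sum_ta_t^2$.

This holds with $s^2=m\sigma^2$ if the $e_t^\star$ have a common mean and joint covariance at most $\sigma^2I$. In particular, it holds under the hypothesis of their Lemma 4 when the mean is constant in time. The player does not know this mean.

Let $\mathrm{Reg}=\mathcal P(x^\star)-\mathcal P(\hat x)$ and define
$$
\mathcal V_T=\inf_{\text{algorithms}}\ \sup\ \mathbb E\,\mathrm{Reg}.
$$
The infimum includes randomized algorithms. The supremum is over all laws satisfying (A2) and (A3) under which $x^\star$ maximizes $\mathcal P$ almost surely. Dropping the optimality of $x^\star$ defines $\mathcal V_T^+\ge\mathcal V_T$.

Asymptotics are for $T\to\infty$ with $m$ and $R,L,s>0$ fixed. An event is *overwhelming* if its complement has probability $O(T^{-C})$ for every $C$. We set $\ell_n=\log n+5$.

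## 3 Analysis

We first describe the algorithm and then the hard instances. The proofs are in the Appendix.

### 3.1 A dual update with long memory

Dual gradient descent takes each step from the previous iterate. We take it from an average of all previous iterates, with weights
$$
w_j=\frac2{4j^2-1}=\frac1{2j-1}-\frac1{2j+1},\qquad j\ge1 .
$$

> **Algorithm 1.** Input: center $c\in\mathbb R^m$ and step size $\eta>0$. For $t=1,2,\dots$:
>
> 1. Set $\tilde\lambda_t=c+\sum_{j=1}^{t-1}w_j(\lambda_{t-j}-c)$.
> 2. Choose $(\hat x_t,z_t)\in\mathcal X_t\times\mathbb R^m$ maximizing
> $f_t(x)-\mathcal E(z)-\tilde\lambda_t^\top(e_t(x)-z)-\frac\eta2\|e_t(x)-z\|^2$.
> 3. Play $\hat x_t$. Set $g_t=e_t(\hat x_t)-z_t$ and $\lambda_t=\tilde\lambda_t+\eta g_t$.

Step 2 is an augmented Lagrangian step, with an auxiliary variable $z_t$ as in Balseiro et al. (2021). Filtered dual updates were studied by Balseiro et al. (2022). Our choice of weights makes the symmetric part of the filter a multiple of the square root of the discrete Laplacian.

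By first-order optimality, $\hat x_t$ maximizes $f_t-\lambda_t^\top e_t$ over $\mathcal X_t$, and $\lambda_t\in\partial\mathcal E(z_t)$. Hence
$$
r_t:=\big[f_t(x_t^\star)-\mathcal E(\bar e^\star)\big]-\big[f_t(\hat x_t)-\mathcal E(z_t)\big]\le\lambda_t^\top(\xi_t-g_t).\tag{1}
$$
All our upper bounds follow from the next inequality.

**Lemma 1.** *Assume (A1)–(A3). Run Algorithm 1 afresh on a deterministic interval $I$ of at most $n$ rounds, from a possibly random center $c$. Let $\ell\ge\ell_n$ and $S=\sum_{t\in I}g_t$. There are a random number $N$ and random vectors $\xi^+,\xi^-$ with*
$$
\mathbb EN\le\frac{s^2n\ell}{\pi^2},\qquad\mathbb E\|\xi^+\|^2+\mathbb E\|\xi^-\|^2\le s^2n,
$$
*such that, simultaneously for all $\lambda\in\mathbb R^m$,*
$$
\sum_{t\in I}(\lambda_t-\lambda)^\top(\xi_t-g_t)\le\eta N-\frac\eta\ell\|S-\xi^+\|^2+(\lambda-c)^\top(S-\xi^+-\xi^-).\tag{2}
$$

The proof balances a quadratic form of the dual path against the trace of its inverse. Jacobsen and Orabona (2024) study a trade-off of this kind for additive dynamic regret.

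### 3.2 A martingale that anticipates white noise

If $\theta_t$ is independent of a centered vector $\zeta_t$, then $\mathbb E\,\theta_t^\top\zeta_t=0$. We construct an essentially bounded martingale, in a filtration other than that of the noise, for which these correlations add up to order $\sqrt T\log T$.

**Lemma 2.** *Fix $m\ge2$ and $\tau\in(0,1]$. For large $T$ there are random vectors $\zeta_1,\dots,\zeta_T\in\mathbb R^m$, a filtration $(\mathcal F_t)$ and an $\mathbb R^m$-valued $(\mathcal F_t)$-martingale $(\theta_t)$ with the following properties.*

1. *Given $\zeta_1,\dots,\zeta_{t-1}$, the vector $\zeta_t$ is centered Gaussian, with covariance eigenvalues $1,\dots,1,\tau^2$. For $\tau=1$, the $\zeta_t$ are thus i.i.d. $\mathcal N(0,I_m)$.*
2. *The scalar $\theta_t^\top\zeta_t$ is $\mathcal F_t$-measurable.*
3. *We have $\max_t\mathbb E\|\theta_t\|^4=O(1)$, and the event $\|\theta_T\|\le1+1/\log T$ is overwhelming.*
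4. *We have $\mathbb E\sum_t\theta_t^\top\zeta_t\ge(1-o(1))\frac1\pi\sqrt{(m-1)T}\,\log T$.*

Property 2 is the delicate one. It lets us show the player the half-space $\{x:\theta_t^\top x\ge\theta_t^\top\zeta_t\}$ without destroying the martingale property. To obtain it, we move $\theta_t$ almost orthogonally to itself, so that the revealed component of the noise is almost disjoint from the components that drive $\theta_t$. Orthogonal moves are a classical device in balancing games (Spencer, 1977).

**Lemma 3.** *In the setting of Lemma 2, there are random compact convex sets $\mathcal X_t\subset\mathbb R^m$ with $\zeta_t-\bar\zeta\in\mathcal X_t$ for all $t$ such that, uniformly over online algorithms,*
$$
\mathbb E\Big\|\frac1T\sum_t\hat x_t\Big\|\ge(1-o(1))\frac{\sqrt{m-1}\,\log T}{\pi\sqrt T}.
$$

### 3.3 Main results and discussion

We begin with Lipschitz penalties.

**Theorem 1.** *Assume (A1)–(A3). Against any comparator, Algorithm 1 with $c=0$ and $\eta=\pi R/(2s\sqrt T)$ satisfies*
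$$
\mathbb E\,\mathrm{Reg}\le\frac{Rs(\log T+9)}{\pi\sqrt T}.
$$
*For $\mathcal E=R\|\cdot\|$ and $m\ge2$, both $\mathcal V_T$ and $\mathcal V_T^+$ equal $(1+o(1))\dfrac{Rs\log T}{\pi\sqrt T}$.*

For smooth penalties, the rate depends on whether the comparator is optimal.

**Theorem 2.** *Assume (A1)–(A3) and let $\mathcal E$ be $L$-smooth. A restarted version of Algorithm 1, which uses neither $s$ nor $T$, satisfies $\mathbb E\,\mathrm{Reg}\le40Ls^2\ell_T^2/T$ against optimal comparators. For $\mathcal E=\mathcal H_{R,L}$ and $m\ge2$,*
$$
\mathcal V_T\ge(1-o(1))\frac{Ls^2\log^2T}{2\pi^2T}.
$$

**Theorem 3.** *For every $m\ge1$ and every $L$-smooth $\mathcal E$ satisfying (A1),*
$$
\mathcal V_T^+\le(1+o(1))\frac{Ls^2\log^3T}{12\pi^2T},
$$
*with asymptotic equality for $\mathcal E=\mathcal H_{R,L}$.*

Finally, exact independence of the optimal residuals does not improve the rates of Theorems 1 and 2.

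**Theorem 4.** *Let $s^2=m\sigma^2$. The lower bounds of Theorems 1 and 2 hold for instances having an optimal solution with i.i.d. $\mathcal N(0,\sigma^2I_m)$ residuals, after multiplication by $\sqrt{(m-2)/m}$ (for $m\ge3$) and by $(m-1)/m$ (for $m\ge2$), respectively.*

**Origin of the logarithm:** In the instances of Lemma 3, Doob's inequality gives $\mathbb EM_e=O(\sqrt T)$. The extra logarithm is therefore not caused by a large excursion of the optimum. It arises because the action sets are correlated with future optimal residuals.

**Optimality of the comparator:** The proof of the main theorem of Jenatton et al. (2016) never uses the optimality of $x^\star$. By Theorem 3, a guarantee valid for all comparators satisfying (A3) must lose a factor $\log T$ relative to Theorem 2.

**Cost of computing $\hat x_t$:** Suppose all residuals have norm at most $G$. We may then delete the quadratic term in step 2 and restrict $z$ to $\|z\|\le G$, so that $\hat x_t$ is a plain Lagrangian maximizer. Inequality (1) then holds with $\tilde\lambda_t$ in place of $\lambda_t$, which costs $\eta g_t^\top(g_t-\xi_t)\le8\eta G^2$ per round. The bound of Theorem 1 increases by at most $4\pi RG^2/(s\sqrt T)$.

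**What is left open:** We do not determine the leading constant in Theorem 2, or $\mathcal V_T$ for $m=1$. We do not treat estimated matrices $A_t$. Our hard instances need not have a unique optimum, and we do not know whether uniqueness would change the rates.

## 4 Appendix: Proofs

### 4.1 Proof of Lemma 1

Number the rounds of $I$ from $1$, and take $Y,Q,v,p$ of size $|I|$ from Lemma A. Define
$$
N=\tfrac12\sum_{t,t'}(Q^{-1})_{tt'}\,\xi_t^\top\xi_{t'},\qquad\xi^+=\sum_tp_t\xi_t,\qquad\xi^-=\sum_t(1-p_t)\xi_t .
$$
Applying (A3) to the eigenvectors of $Q$ gives $\mathbb EN\le\frac12s^2\operatorname{tr}Q^{-1}\le s^2n\ell/\pi^2$. The bound on $\xi^\pm$ follows from $p_t^2+(1-p_t)^2\le1$.

Since $\xi^++\xi^-=\sum_{t\in I}\xi_t$, it suffices to prove (2) for $\lambda=c$. Both sides are then sums over coordinates, so we may take $m=1$. Put $u_t=(\lambda_t-c)/\eta$. The update reads $g=Yu$, and therefore
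$$
\sum_t(\lambda_t-c)(\xi_t-g_t)=\eta\big(u^\top\xi-\tfrac12u^\top Qu\big)=\eta N-\tfrac\eta2h^\top Qh,\qquad h=u-Q^{-1}\xi .
$$
Also $S-\xi^+=v^\top h$. By Cauchy–Schwarz,
$$
(v^\top h)^2\le(v^\top Q^{-1}v)\,h^\top Qh\le\tfrac\ell2h^\top Qh,
$$
which proves (2). ∎

### 4.2 Proof of Lemma 2

We use a standard Gaussian fact, which follows by induction on the number of observations. Suppose we observe inner products of $X\sim\mathcal N(0,I)$ with vectors that are each determined by the earlier observations. Then the conditional law of $X$ is $\mathcal N(\Pi X,I-\Pi)$, where $\Pi$ is the orthogonal projector onto the span of those vectors.

**Construction.** Put
$$
d=m-1,\qquad J=\lceil\log^6T\rceil,\qquad B=\lfloor T/J\rfloor,\qquad\alpha=(dT)^{-1/2}.
$$
Start the martingale at a fixed vector of norm $1/\log T$, and use $J$ consecutive blocks of $B$ rounds. Take $U,O$ of size $B$ from Lemma B.

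Consider one block, with rounds numbered $1,\dots,B$, and let $\theta_0$ be the value of the martingale at its start. Let the columns of $F\in\mathbb R^{m\times d}$ be an orthonormal basis of $\theta_0^\perp$, chosen as a measurable function of $\theta_0$. Draw a fresh standard Gaussian vector
$$
X=(\chi_1,\dots,\chi_B,\rho_1,\dots,\rho_B),\qquad\chi_t\in\mathbb R^d,\ \rho_t\in\mathbb R,
$$
and set
$$
\zeta_t=F\chi_t+\tau\rho_t\,\theta_0/\|\theta_0\|.
$$

Define $d\times Bm$ matrices by $\Phi_tX=\sum_iO_{ti}\chi_i$ and $\Psi_tX=\sum_{i\ge t}\chi_i$. The rows of all the $\Phi_t$ together are orthonormal. At round $t$ the filtration receives two observations. First it receives $\Phi_tX$, and we set
$$
\gamma_t=\Phi_tX-\mathbb E[\Phi_tX\mid\mathcal F_{t-1}],\qquad u_t=\alpha\sum_{i\le t}\gamma_i,\qquad\theta_t=\theta_0+Fu_t .
$$
Then it receives
$$
\theta_t^\top\zeta_t=\tau\|\theta_0\|\,(\rho_t+\delta_t^\top\chi_t),\qquad\delta_t=\frac{u_t}{\tau\|\theta_0\|}.\tag{3}
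$$

We have $\|\theta_B\|^2=\|\theta_0\|^2+\|u_B\|^2$, so $\|\theta_0\|\ge1/\log T$ in every block. In the rounds left after the last block, we keep $\theta_t$ constant, draw $\zeta_t$ in the same way and reveal $\theta_t^\top\zeta_t$. These rounds contribute zero to the expectation in property 4.

By construction, $(\theta_t)$ is a martingale and property 2 holds. By induction over blocks, $\theta_0$ is a function of the $\zeta_t$ of earlier blocks. This gives property 1.

**Size of the martingale.** Within a block, let $\Pi_t$ be the projector associated with all observations up to round $t$, with $\Pi_0=0$. Then $\gamma_t=\Phi_t(I-\Pi_{t-1})X$ is conditionally centered Gaussian with covariance at most $I_d$. The displacement of the martingale from its initial value is therefore sub-Gaussian with variance parameter $\alpha^2T\le1$. This bounds the fourth moments.

Likewise, given the earlier blocks, $u_B$ is sub-Gaussian with variance parameter $\alpha^2B\le1/(dJ)$. For an independent $W\sim\mathcal N(0,I_d)$ and $h\ge0$, it follows that, conditionally on those blocks,
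$$
\mathbb Ee^{h\|u_B\|^2}=\mathbb Ee^{\sqrt{2h}\,W^\top u_B}\le\mathbb Ee^{h\|W\|^2/(dJ)}.
$$
Thus the sum of $\|u_B\|^2$ over all blocks obeys the Chernoff bound for an average of $dJ$ squared standard Gaussians. It exceeds $1+1/\log T$ with probability at most $\exp(-dJ/(8\log^2T))$. This proves property 3.

**Correlation with the noise.** Condition on the earlier blocks. The Gaussian fact gives
$$
\mathbb E\sum_{t=1}^B\theta_t^\top\zeta_t=\alpha\sum_t\mathbb E\,\gamma_t^\top\Psi_tX=\alpha\,\mathbb E\sum_t\operatorname{tr}\big(\Phi_t(I-\Pi_{t-1})\Psi_t^\top\big).
$$
The matrices $E_t=\Phi_t^\top\Phi_t$ are mutually orthogonal projectors. The matrix $C=\sum_t\Psi_t^\top\Phi_t$ is $(U^\top O)\otimes I_d$ padded with zeros. Writing $\|\cdot\|_*$ for the nuclear norm, we have $\operatorname{tr}C=\|C\|_*=d\|U\|_*$ and $CE_t=\Psi_t^\top\Phi_t$. With $D=\sum_tE_t\Pi_{t-1}$, we obtain
$$
\mathbb E\sum_{t=1}^B\theta_t^\top\zeta_t=\alpha\,\mathbb E\operatorname{tr}\big(C(I-D)\big)\ge\alpha d\|U\|_*\big(1-\mathbb E\|D\|_{\rm op}\big).\tag{4}
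$$

The matrix $D$ measures the information leaked by (3). Let $\delta=\max_t\|\delta_t\|$ and $E_{>i}=\sum_{t>i}E_t$. We claim that
$$
\|E_{>i}\Pi_i\|_{\rm op}\le\delta\qquad\text{for all }i.\tag{5}
$$
Let $q_t$ be the vector with $\delta_t$ in the slot of $\chi_t$, with $1$ in the slot of $\rho_t$, and zeros elsewhere. Any $y$ in the range of $\Pi_i$ can be written $y=y_0+\sum_{t\le i}a_tq_t$, where $y_0$ is in the row span of $\Phi_1,\dots,\Phi_i$. Its $\rho$-coordinates show that $\|y\|\ge\|a\|$. The projector $E_{>i}$ annihilates $y_0$ and all $\rho$-coordinates. What remains of $\sum_ta_tq_t$ has norm at most $\delta\|a\|$, which proves (5).

Now write $D=\sum_{i<t}E_t(\Pi_i-\Pi_{i-1})$ and apply the dyadic splitting of Rademacher and Menshov. Each pair $i<t$ lies in a unique product $I\times I'$ of a left and a right sibling in the dyadic tree on $\{1,\dots,B\}$. That product contributes
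$$
\Big(\sum_{t\in I'}E_t\Big)\Big(\sum_{i\in I}(\Pi_i-\Pi_{i-1})\Big),
$$
which has norm at most $\delta$ by (5). At a fixed level of the tree, the left factors are mutually orthogonal projectors, and so are the right factors. The sum over that level therefore has norm at most $\delta$. Hence $\|D\|_{\rm op}\le\delta\lceil\log_2B\rceil$.

Doob's inequality gives $\mathbb E\max_t\|u_t\|\le2/\sqrt J$, so
$$
\mathbb E\|D\|_{\rm op}\le\frac{2\lceil\log_2B\rceil\log T}{\tau\sqrt J}=O(1/\log T).
$$
Summing (4) over the blocks and using Lemma B gives at least $(1-o(1))\,\alpha dJB\log B/\pi$. Since $JB\sim T$ and $\log B\sim\log T$, this is property 4. ∎

### 4.3 Proof of Lemma 3

Let $\varepsilon=T^{-1/2}\log^{3/4}T$ and
$$
\mathcal K_t=\big\{x:\ \|x\|\le\log T,\ \ \theta_t^\top x\ge\theta_t^\top\zeta_t-\varepsilon\|\theta_t\|\big\}.
$$
This set is $\mathcal F_t$-measurable. Let $\Omega$ be the event that
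$$
\|\bar\zeta\|\le\varepsilon,\qquad\max_t\|\zeta_t-\bar\zeta\|\le\log T,\qquad\|\theta_T\|\le1+1/\log T .
$$
It is overwhelming by properties 1 and 3. On $\Omega$ we have $\zeta_t-\bar\zeta\in\mathcal K_t$, and we set $\mathcal X_t=\mathcal K_t$. Outside $\Omega$ we set $\mathcal X_t=\{\zeta_t-\bar\zeta\}$.

Fix an algorithm and condition on its coins. Let $\tilde x_t$ be its action on the input $\mathcal K_1,\dots,\mathcal K_t$, or $0$ if one of these sets is empty. Then $\tilde x_t$ is $\mathcal F_t$-measurable, $\|\tilde x_t\|\le\log T$, and $\tilde x_t=\hat x_t$ on $\Omega$. On that event,
$$
\theta_T^\top\sum_t\hat x_t\ \ge\ Z:=\sum_t\theta_t^\top\zeta_t-\varepsilon\sum_t\|\theta_t\|+\sum_t(\theta_T-\theta_t)^\top\tilde x_t .
$$
The last sum has mean zero by the martingale property. The middle term has mean $O(\sqrt T\log^{3/4}T)$. Moreover, $\mathbb EZ^2$ is polynomially bounded in $T$, so $\mathbb E|Z|\mathbf 1_{\Omega^c}=o(1)$. Property 4 now gives
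$$
\Big(1+\frac1{\log T}\Big)\mathbb E\Big\|\sum_t\hat x_t\Big\|\ge\mathbb EZ\mathbf 1_\Omega\ge(1-o(1))\frac{\sqrt{(m-1)T}\log T}\pi.\qquad∎
$$

### 4.4 Proof of Theorem 1

**Upper bound.** The player's average residual is $\bar z+S/T$. By (A1),
$$
T\mathcal E(\bar z+S/T)\le\sum_t\mathcal E(z_t)+R\|S\|.
$$
Combining (1) with (2) at $\lambda=c=0$ and $\ell=\ell_T$ gives
$$
T\,\mathrm{Reg}\le\eta N-\frac\eta\ell\|S-\xi^+\|^2+R\|S\|\le\eta N+\frac{R^2\ell}{4\eta}+R\|\xi^+\|.
$$
For the stated $\eta$, the expectation is at most $Rs\sqrt T(\ell/\pi+1)$, and $\ell+\pi\le\log T+9$.

**Lower bound.** Take the sets of Lemma 3 scaled by $\sigma=s/\sqrt{m-1+\tau^2}$, with $f_t=0$ and $e_t(x)=x$. The sequence $x_t^\star=\sigma(\zeta_t-\bar\zeta)$ is feasible and sums to zero, so it is optimal. It satisfies (A3), because property 1 gives
$$
\mathbb E\Big\|\sum_ta_tx_t^\star\Big\|^2=s^2\sum_t(a_t-\bar a)^2.
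$$
The regret is $\mathcal E(h)$, where $h=\frac1T\sum_t\hat x_t$, and
$$
\mathbb E\|h\|\ge(1-o(1))\sqrt{\frac{m-1}{m-1+\tau^2}}\ \frac{s\log T}{\pi\sqrt T}.\tag{6}
$$
Let $T\to\infty$ and then $\tau\to0$. ∎

### 4.5 Proof of Theorem 2

**Lower bound.** Use the instance of Section 4.4. The Huber function is convex and increasing in $\|h\|$, and quadratic near zero. Jensen's inequality and (6) give the claim.

**Algorithm.** Let
$$
\mathcal D_t(\lambda)=\max_{x\in\mathcal X_t}\{f_t(x)-\lambda^\top e_t(x)\}+\mathcal E^*(\lambda),
$$
where $\mathcal E^*$ is the Fenchel conjugate. At each round $n=1,2,4,\dots$, after seeing the data of that round, restart Algorithm 1 with
$$
c=\arg\min_\lambda\sum_{t\le n}\mathcal D_t(\lambda),\qquad\eta=L/n.
$$

**Regret decomposition.** Put $\lambda^\star=\nabla\mathcal E(\bar e^\star)$. Since $x^\star$ is optimal, $x_t^\star$ maximizes $f_t-\lambda^{\star\top}e_t$ over $\mathcal X_t$. Let $\Delta_t'\ge0$ be the suboptimality of $\hat x_t$ for this function, and set
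$$
\beta(z)=\mathcal E(z)-\mathcal E(\bar e^\star)-\lambda^{\star\top}(z-\bar e^\star)\ge0,\qquad\Delta_t=\Delta_t'+\beta(z_t).
$$
Then $T\,\mathrm{Reg}=\sum_t\Delta'_t+T\beta(\bar z+\bar g)$. Smoothness gives $\|\nabla\beta\|^2\le2L\beta$, and hence $\beta(\bar z+\bar g)\le2\beta(\bar z)+L\|\bar g\|^2$. By convexity of $\beta$,
$$
T\,\mathrm{Reg}\le2\sum_t\Delta_t+\frac LT\Big\|\sum_tg_t\Big\|^2.\tag{7}
$$
Also, (1) gives
$$
\Delta_t=r_t-\lambda^{\star\top}(\xi_t-g_t)\le(\lambda_t-\lambda^\star)^\top(\xi_t-g_t).
$$

**One epoch.** Each $\mathcal D_t$ is $1/L$-strongly convex, and $-\xi_t\in\partial\mathcal D_t(\lambda^\star)$. For the epoch $I$ starting at round $n$, it follows that
$$
\|c-\lambda^\star\|\le\frac Ln\Big\|\sum_{t\le n}\xi_t\Big\|,\qquad\mathbb E\|c-\lambda^\star\|^2\le\frac{L^2s^2}n .
$$
Apply (2) with $\lambda=\lambda^\star$ and $\ell=\ell_T$. Young's inequality gives
$$
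\sum_{t\in I}\Delta_t+\frac\eta{2\ell}\|S-\xi^+\|^2\le\eta N+\frac\ell{2\eta}\|c-\lambda^\star\|^2+\|c-\lambda^\star\|\,\|\xi^-\|.
$$
The right side has expectation at most $Ls^2(\ell/\pi^2+\ell/2+1)\le Ls^2\ell$. Both terms on the left are nonnegative, so
$$
\mathbb E\sum_{t\in I}\Delta_t\le Ls^2\ell,\qquad(\mathbb E\|S\|^2)^{1/2}\le(\sqrt2\,\ell+1)s\sqrt n\le\tfrac53\ell s\sqrt n .
$$

There are at most $1+\log_2T\le\frac32\ell$ epochs, and the sum of $\sqrt n$ over them is at most $\frac72\sqrt T$. By Minkowski's inequality and (7),
$$
T\,\mathbb E\,\mathrm{Reg}\le\big(3+(35/6)^2\big)Ls^2\ell^2\le40Ls^2\ell^2.\qquad∎
$$

### 4.6 Proof of Theorem 3

Fix $\epsilon\in(0,1/4)$. Define $t_0=1$, $n_k=\lceil\epsilon t_k\rceil$ and $t_{k+1}=t_k+n_k$. The epochs are $I_k=[t_k,t_{k+1})\cap[1,T]$. Since $\log t_k=k\log(1+\epsilon)+O_\epsilon(1)$ and $n_k/t_k=\epsilon+O(1/t_k)$,
$$
\sum_{k:\,t_k\le T}\frac{n_k}{t_k}\log^2n_k=\frac\epsilon{3\log(1+\epsilon)}\log^3T+O_\epsilon(\log^2T).\tag{8}
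$$
We prove both bounds up to a factor $1\pm O(\epsilon)$, which suffices.

**Upper bound.** Let $\bar e=\bar z+\bar g$ be the player's average residual. Put $\hat\lambda=\nabla\mathcal E(\bar e)$ and $\lambda^\star=\nabla\mathcal E(\bar e^\star)$. A convex $L$-smooth function satisfies
$$
\mathcal E(z)-\mathcal E(y)\le\nabla\mathcal E(z)^\top(z-y)-\frac1{2L}\|\nabla\mathcal E(z)-\nabla\mathcal E(y)\|^2 .
$$
Apply this to $(z,y)=(z_t,\bar e^\star)$ and to $(z,y)=(\bar e,z_t)$. Add the inequality $f_t(x_t^\star)-f_t(\hat x_t)\le\lambda_t^\top(e_t^\star-e_t(\hat x_t))$, sum over $t$, and use $\sum_t\xi_t=0$. This gives
$$
T\,\mathrm{Reg}\le\sum_t(\lambda_t-\hat\lambda)^\top(\xi_t-g_t)-\frac1{2L}\sum_t\big(\|\lambda_t-\lambda^\star\|^2+\|\lambda_t-\hat\lambda\|^2\big).
$$
With $\nu=(\lambda^\star+\hat\lambda)/2$, the subtracted term equals $\frac1L\big(\sum_t\|\lambda_t-\nu\|^2+T\|\nu-\hat\lambda\|^2\big)$. We use $T\ge\sum_t\frac12\sqrt{T/t}$, together with $\|x\|^2+b\|y\|^2\ge\|x+y\|^2/(1+1/b)$ for $b>0$, to obtain
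$$
T\,\mathrm{Reg}\le\sum_t\Big[(\lambda_t-\hat\lambda)^\top(\xi_t-g_t)-\kappa_t\|\lambda_t-\hat\lambda\|^2\Big],\qquad\kappa_t=\frac1{L(1+2\sqrt{t/T})}.\tag{9}
$$

Let $K_k=(1-3\epsilon)t_k\kappa_{t_k}$. On $I_k$, run Algorithm 1 with step size $\eta_k=\ell_{n_k}/(4K_k)$ and center $c_k$, where $c_0=0$. Let $S_k=\sum_{t\in I_k}g_t$ and $c_k'=c_k+S_k/(2K_k)$. Define $c_{k+1}$ as the weighted mean of $c_k'$, with weight $(1-\epsilon^2)K_k$, and the $\lambda_t$ for $t\in I_k$, with weights $\kappa_t$.

For a complete epoch, the total weight is at least
$$
\kappa_{t_{k+1}}\big[(1-\epsilon^2)(1-3\epsilon)t_k+n_k\big]\ge(1+\epsilon^2)K_{k+1},\tag{10}
$$
because $\kappa_t$ decreases and $(3\epsilon-\epsilon^2)n_k\ge2\epsilon^2t_k$.

Apply (2) with $\lambda=\hat\lambda$ and $\ell=\ell_{n_k}$. Expanding the square, dropping a nonpositive term and using Young's inequality gives
$$
\begin{aligned}
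\sum_{t\in I_k}(\lambda_t-\hat\lambda)^\top(\xi_t-g_t)
&\le\eta_kN+K_k\|\hat\lambda-c_k\|^2-K_k\|\hat\lambda-c_k'\|^2+(c_k'-\hat\lambda)^\top\xi^++(c_k-\hat\lambda)^\top\xi^-\\
&\le\eta_kN+\frac{\|\xi^+\|^2+\|\xi^-\|^2}{4\epsilon^2K_k}+(1+\epsilon^2)K_k\|\hat\lambda-c_k\|^2-(1-\epsilon^2)K_k\|\hat\lambda-c_k'\|^2 .
\end{aligned}
$$
Insert this in (9). By Jensen's inequality and (10), the negative terms of epoch $k$ cancel the term $(1+\epsilon^2)K_{k+1}\|\hat\lambda-c_{k+1}\|^2$ of the next epoch. Since $\|\hat\lambda\|\le R$,
$$
T\,\mathbb E\,\mathrm{Reg}\le\frac{R^2}L+\sum_k\frac{s^2n_k}{4K_k}\Big(\frac{\ell_{n_k}^2}{\pi^2}+\frac1{\epsilon^2}\Big).
$$
Using (8) and $\sum_k\sqrt{t_k/T}=O_\epsilon(1)$, this is $(1+O(\epsilon))\dfrac{Ls^2\log^3T}{12\pi^2}+O_\epsilon(\log^2T)$.

**Lower bound.** It suffices to use one coordinate. We use martingale prices, as in the lower bound of Braverman et al. (2025), and correlate them with white noise.

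Let $\zeta_1,\dots,\zeta_T$ be i.i.d. $\mathcal N(0,1)$. Call an epoch *active* if it is complete and $t_k\ge T^\epsilon$. On an active epoch, let the vector of increments $\theta_t-\theta_{t-1}$ be $\alpha_kO(\zeta_t)_{t\in I_k}$, where $O$ of size $n_k$ comes from Lemma B and
$$
\alpha_k=\frac{Ls\log n_k}{2\pi t_{k+1}}.
$$
All other increments are zero, and $\theta_0=0$. The increments are independent centered Gaussians, with total variance $O_\epsilon(T^{-\epsilon}\log^2T)$.

Set
$$
f_t(x)=\theta_tx,\qquad e_t(x)=x,\qquad x_t^\star=\bar\theta/L+s(\zeta_t-\bar\zeta).
$$
This comparator satisfies (A3). The event $\Omega$ that $|\theta_T|\le R$ and $\max_t|x_t^\star|\le s\log T$ is overwhelming. Take $\mathcal X_t=[-s\log T,s\log T]$ on $\Omega$, and $\mathcal X_t=\{x_t^\star\}$ otherwise. The regret is zero outside $\Omega$.

Let $\tilde x_t$ be the algorithm's action when it is shown the intervals. On $\Omega$ we have $\theta_Tz-\theta_T^2/(2L)\le\mathcal H_{R,L}(z)\le Lz^2/2$, so
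$$
T\,\mathrm{Reg}\ge s\sum_t\theta_t(\zeta_t-\bar\zeta)-\frac T{2L}(\theta_T^2-\bar\theta^2)+\sum_t(\theta_T-\theta_t)\tilde x_t .
$$
As in Section 4.3, the last sum has mean zero, and restricting to $\Omega$ changes the mean of the right side by $o(1)$. With sums over active epochs, Lemma B and $\|O\mathbf 1\|_1\le n_k$ give
$$
\mathbb E\sum_t\theta_t\zeta_t\ge\sum_k\frac{\alpha_kn_k\log n_k}\pi,\qquad\Big|\mathbb E\sum_t\theta_t\bar\zeta\Big|\le\sum_k\alpha_kn_k=O_\epsilon(\log^2T).
$$
The increment at round $t$ has coefficient $1-(t-1)/T$ in $\bar\theta$. Therefore
$$
T\,\mathbb E(\theta_T^2-\bar\theta^2)\le2\sum_kn_kt_{k+1}\alpha_k^2.
$$
Substituting $\alpha_k$ yields
$$
T\,\mathbb E\,\mathrm{Reg}\ge\frac{Ls^2}{4\pi^2}\sum_k\frac{n_k}{t_{k+1}}\log^2n_k-O_\epsilon(\log^2T).
$$
Applying (8) at $T$ and at $T^\epsilon$ completes the proof. ∎

### 4.7 Proof of Theorem 4

Take $\tau=1$, scale the sets of Lemma 3 by $\sigma$, and draw an independent $\mu\sim\mathcal N(0,\sigma^2I_m/T)$. The mean of a Gaussian sample is independent of its centered part. Hence the vectors $x_t^\star=\mu+\sigma(\zeta_t-\bar\zeta)$ are i.i.d. $\mathcal N(0,\sigma^2I_m)$.

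Translate every set by $\mu$, and let $e_t(x)=x$ and $f_t(x)=\lambda^{\star\top}x$, where $\lambda^\star=\nabla\mathcal E(\mu)$. Every feasible sequence with average $\mu$ is optimal, including $x^\star$. If the player's average is $\mu+h$, then
$$
\mathrm{Reg}=\mathcal E(\mu+h)-\mathcal E(\mu)-\lambda^{\star\top}h .
$$
Conditionally on $\mu$, Lemma 3 applies to $h/\sigma$.

For the Huber penalty, $\|\mu\|\le R/(2L)$ with probability $1-o(1)$. In that case $\lambda^\star=L\mu$, and
$$
\mathrm{Reg}=\max_{\|\lambda\|\le R}\Big\{(\lambda-\lambda^\star)^\top h-\frac{\|\lambda-\lambda^\star\|^2}{2L}\Big\}\ge\mathcal H_{R/2,L}(h).
$$
Jensen's inequality gives the bound $(1-o(1))\,L\sigma^2(m-1)\log^2T/(2\pi^2T)$.

For the norm penalty, draw $\mu$ first and build the scaled sets of Lemma 3 inside the $(m-1)$-dimensional space $\mu^\perp$. Translate the $t$-th set, and its point $\sigma(\zeta_t-\bar\zeta)$, by
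$$
\mu+\sigma(\rho_t-\bar\rho)\,\mu/\|\mu\|,
$$
where the $\rho_t$ are fresh standard Gaussians. Define $e_t$ and $f_t$ as above. Given $\mu$, the centered comparator is again a centered isotropic Gaussian sample. The comparator is therefore i.i.d. $\mathcal N(0,\sigma^2I_m)$, and it is optimal.

Now $h\perp\mu$, so $\mathrm{Reg}\ge R\|h\|-R\|\mu\|$. Apply Lemma 3 in dimension $m-1$, conditionally on $\mu$ and $(\rho_t)$. Since $\mathbb E\|\mu\|\le s/\sqrt T$, we obtain $(1-o(1))\,R\sigma\sqrt{m-2}\,\log T/(\pi\sqrt T)$. ∎

## 5 Appendix: Technical lemmas

**Lemma A.** *Let $Y$ be the $n\times n$ lower triangular matrix with $Y_{tt}=1$ and $Y_{t,t-j}=-w_j$. Put $Q=Y+Y^\top$ and $v=Y^\top\mathbf 1$. Then $Q\succ0$, the vector $p=Q^{-1}v$ lies in $[0,1]^n$, and*
$$
v^\top Q^{-1}v\le\ell_n/2,\qquad\operatorname{tr}Q^{-1}\le2n\ell_n/\pi^2 .
$$

*Proof.* Telescoping gives $(Y\mathbf 1)_t=1/(2t-1)$ and $v_t=1/(2(n-t)+1)$. So $Q$ has nonpositive off-diagonal entries and row sums at least $2/n$. Diagonal dominance gives $Q\succeq\frac2nI$, and the Neumann series shows that $Q^{-1}$ has nonnegative entries. Since $0\le v\le Q\mathbf 1$, we get $p\in[0,1]^n$ and
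$$
v^\top p\le\sum_{t=1}^n\frac1{2t-1}\le1+\tfrac12\log n.
$$

Let $\mathsf K$ be the operator on square-summable sequences with quadratic form $\sum_{t\in\mathbb Z}(u_{t+1}-u_t)^2$. Its Fourier symbol is $4\sin^2(\omega/2)$. The Fourier series
$$
\pi|\sin(\omega/2)|=2-2\sum_{j\ge1}w_j\cos j\omega
$$
shows that $Q$ is the compression of $\frac\pi2\mathsf K^{1/2}$ to $\{1,\dots,n\}$.

Let $\mathsf K_n$ be the Laplacian of the path on these $n$ points. Its eigenvalues are $4\sin^2(\pi j/(2n))$ for $0\le j<n$. Deleting edges gives $\mathsf K\succeq\mathsf K_n\oplus0$. The square root is operator monotone, so $Q\succeq\frac\pi2\mathsf K_n^{1/2}$.

Bound the smallest eigenvalue of $Q$ below by $2/n$, and the others by this comparison. Using $1/\sin x\le1/x+1/2$ on $(0,\pi/2]$, we obtain
$$
\operatorname{tr}Q^{-1}\le\frac n2+\sum_{j=1}^{n-1}\frac1{\pi\sin(\pi j/(2n))}\le\frac{2n}{\pi^2}\Big(\log n+1+\frac{\pi^2}4+\frac\pi4\Big)\le\frac{2n\ell_n}{\pi^2}.\qquad∎
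$$

The next lemma is known (see, e.g., Henzinger et al., 2023). We include its short proof.

**Lemma B.** *Let $U$ be the $n\times n$ matrix with $U_{ti}=1$ for $i\ge t$ and $0$ otherwise. There is an orthogonal matrix $O$ with*
$$
\operatorname{tr}(OU^\top)=\|U\|_*\ge\frac{n\log n}\pi.
$$

*Proof.* Take $O$ to be the polar factor of $U$. The matrix $(U^\top U)^{-1}$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and adjacent entries $-1$. Its eigenvectors are $(\sin t\omega_j)_t$, where $\omega_j=(2j-1)\pi/(2n+1)$ for $1\le j\le n$. The corresponding eigenvalues are $4\sin^2(\omega_j/2)\le\omega_j^2$. Hence $\|U\|_*\ge\sum_j1/\omega_j\ge n\log n/\pi$. ∎

## References

Agrawal, S. and Devanur, N. R. (2015). Fast algorithms for online stochastic convex programming. In *SODA*.

Balseiro, S., Lu, H., and Mirrokni, V. (2021). Regularized online allocation problems: Fairness and beyond. In *ICML*. arXiv:2007.00514.

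Balseiro, S., Lu, H., Mirrokni, V., and Sivan, B. (2022). Analysis of dual-based PID controllers through convolutional mirror descent. arXiv:2202.06152.

Braverman, M., Liu, J., Mao, J., Schneider, J., and Xue, E. (2025). A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796.

Braverman, M., Liu, J., Mao, J., Schneider, J., and Xue, E. (2026). Optimally pacing budget spending and learning. arXiv:2610.11074.

Henzinger, M., Upadhyay, J., and Upadhyay, S. (2023). Almost tight error bounds on differentially private continual counting. In *SODA*.

Jacobsen, A. and Orabona, F. (2024). An equivalence between static and dynamic regret minimization. arXiv:2406.01577.

Jenatton, R., Huang, J. C., Csiba, D., and Archambeau, C. (2016). Online optimization and regret guarantees for non-additive long-term constraints. arXiv:1602.05394.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34.

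Liang, Q. and Modiano, E. (2018). Network utility maximization in adversarial environments. In *INFOCOM*. arXiv:1712.08672.

Ma, W., Cao, Y., Tsang, D. H. K., and Xia, D. (2022). Optimal regularized online allocation by adaptive re-solving. arXiv:2209.00399.

Mathias, R. (1993). The Hadamard operator norm of a circulant and applications. *SIAM Journal on Matrix Analysis and Applications*, 14.

Si Salem, T., Iosifidis, G., and Neglia, G. (2022). Enabling long-term fairness in dynamic resource allocation. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 6(3).

Spencer, J. (1977). Balancing games. *Journal of Combinatorial Theory, Series B*, 23.
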